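\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\def\E{\mathrm E}
\def\P{\mathrm P}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\1{{\bf 1}}
\def\eps{\varepsilon}
\def\cF{\mathcal F}
\def\cB{\mathcal B}
\def\dd{\,\mathrm d}

\begin{document}
\title{Threshold projective equations and non-Hermite limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the time spent above a threshold by the solution of the projective equation
$X_t=\mu+\sum_{s\le t}b_{t-s}Q(\E_{[s+1,t]}X_t)\zeta_s$ of Grublyt\.e and Surgailis.
Here $0<b_j\sim j^{d-1}$, $d<1/2$, the innovations have all moments, and $Q$ grows at most as a
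square root. Near the threshold, $Q$ is a jump between two positive constants, a cusp $q|x|^\gamma$
with $0<\gamma<1/2$ (for innovations with a bounded density), or an absorbing step.
These thresholds act as ranks $r=1$, $(1-2\gamma)/(1-\gamma)$ and $2$. If $H=1-r(1/2-d)>1/2$ and the
threshold is accessible, the normalized occupation time tends to an $H$-self-similar process which is
not a Hermite process. If $H<1/2$, the usual invariance principle holds. In particular, the sign of $X_t$
can have any Hurst index in $(1/2,1)$ although the $b_j$ are summable and every Lipschitz function of
$X_t$ has summable covariances.
\end{abstract}

\section{Introduction}

The limit theory of long memory time series is best understood for the moving average
\begin{equation}\label{lin}
X_t=\mu+\sum_{s\le t}b_{t-s}\zeta_s,\qquad b_j\sim j^{d-1},\quad 0<d<1/2,
\end{equation}
in standardized i.i.d.\ innovations. Under moment and regularity conditions, partial sums of $F(X_t)$
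are governed by an integer $r\ge1$, the rank of $F$, through the exponent
\begin{equation}\label{H}
H=1-r(1/2-d).
\end{equation}
For $H>1/2$ the normalization is $n^H$ and the limit is the Hermite process of order $r$, which lives in
the $r$th Wiener chaos. For $H<1/2$ the limit is a Brownian motion. See \cite{DM,Taq,BM,Sur,HH97}.
Indicators of half-lines have rank one, and the empirical process tends to a single fractional Brownian
motion multiplied by the marginal density \cite{DT,HH96}.

Grublyt\.e and Surgailis \cite{GS} proposed a nonlinear version of (\ref{lin}), the
{\it projective equation}
\begin{equation}\label{eq}
X_t=\mu+\sum_{s\le t}b_{t-s}\,Q(\E_{[s+1,t]}X_t)\,\zeta_s,\qquad t\in\Z,
\end{equation}
where $\E_{[s+1,t]}$ is conditional expectation given $\zeta_{s+1},\dots,\zeta_t$. Their Theorem 8.2
gives a fractional Brownian limit for partial sums of $X_t$, and it allows $Q$ to be discontinuous.
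In their Section 5 they use step functions $Q$ to define finite order threshold models, which switch
between moving average regimes.

In this paper we ask: {\it how does the time spent on one side of a threshold fluctuate?}
The threshold is placed at zero, so the object is
\begin{equation}\label{Sn}
S_n(\tau):=\sum_{t=1}^{[n\tau]}Y_t,\qquad Y_t:=\1(X_t>0)-\P(X_t>0).
\end{equation}
Under Assumption \ref{ass} below, the answer is determined, up to a constant factor, by $d$ and the
form of $Q$ near zero. Formula (\ref{H}) survives, with the following values of $r$, but the Hermite
processes do not.

\begin{center}\small
\begin{tabular}{llll}
threshold & $Q$ near $0$ & rank $r$ & limit $Z$ when $H>1/2$\\ \hline
jump & $q_\pm>0$ for $\pm x>0$, $q_+\ne q_-$ & $1$ & sub-Gaussian, but not Gaussian\\[2pt]
cusp & $q|x|^\gamma$, $0<\gamma<1/2$ & $\frac{1-2\gamma}{1-\gamma}$ & tails lighter than any Gaussian\\[2pt]
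absorbing & $q\1(x>0)$ & $2$ & infinite chaos expansion, not Hermite
\end{tabular}
\end{center}

More precisely, if $H>1/2$ then $n^{-H}S_n\to c_XZ$ in $D[0,1]$, and $c_X>0$ when the threshold is
accessible (Theorem \ref{main}). The last column is Theorem \ref{nonH}. Thus an arbitrarily small jump
in $Q$ makes the limit of the empirical process non-Gaussian at one level. A cusp has rank {\it less
than one}, so taking the sign increases the memory. It can even create long memory when $d<0$.

The mechanism is as follows. The projections $\E_{[t-k+1,t]}X_t$, $k\ge0$, form a Markov chain which reads
the innovations from the present into the past. The recent innovations supply a starting point, and the
remote ones move it by a small random flow. The sign can change only in a thin layer around the threshold.
After rescaling, the law of the starting point in this layer tends to an invariant measure of a
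homogeneous diffusion (Theorem \ref{llt}). The conditional expectation of $Y_t$ given the remote past is
then the net mass carried across zero by the flow of that diffusion. For constant $Q$ this mass is a
linear functional of the noise. At a threshold it is not.

Sec.~2 states the assumptions and gives the basic estimates. Sec.~3 constructs the limit processes and
separates them from Hermite processes. Sec.~4 proves the local limit theorem, Sec.~5 the
convergence of (\ref{Sn}), and Sec.~6 contains examples.

The closest earlier results are \cite[Theorem 8.2]{GS}, the expansions of Ho and Hsing
\cite{HH96,HH97}, whose conditioning on the remote past we follow, and the fractional Brownian limits for
functions of LARCH processes \cite{BH}. Other self-similar processes with finite variance are known,
inside a fixed chaos \cite{BT}, as sums over chaoses \cite{Dob}, and from random walks in random scenery
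\cite{KS}. To our knowledge, those of Sec.~3 are new. Our chain is an Euler scheme with decreasing steps.
Convergence of Euler schemes is proved in \cite{Yan} for discontinuous coefficients and in \cite{TT} for
$|x|^\gamma$, and \cite{Tan} studies the escape of the latter scheme from zero. Lemma \ref{occ} and
Step~2 of the proof of Theorem \ref{main} are variants of such arguments. Weak convergence of the
scheme does not give Theorem \ref{llt}, which concerns events of vanishing probability.

We do not treat the boundary case $H=1/2$, cusps with $\gamma\ge1/2$, or kernels which change sign at the
threshold.

\section{Projective equations with a threshold}

Let $\{\zeta_t\}$ be i.i.d., $\E\zeta_0=0$, $\E\zeta_0^2=1$, and $\cF_s:=\sigma\{\zeta_u:u\le s\}$.
We write $\|\cdot\|_p$ for the $L^p$ norm and $\|\cdot\|=\|\cdot\|_2$. The positive constants $C$ (large)
and $\eta$ (small) may change from line to line.

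\begin{assumption}\label{ass}
All moments of $\zeta_0$ are finite, $b_j>0$, and $b_j\sim j^{d-1}$ for some $d\in(-\infty,1/2)$. The kernel
$Q$ is measurable, $|Q(x)|\le C(1+|x|)^{1/2}$, and $Q=Q_0$ in a neighborhood of zero, where one of the
following holds.
\begin{itemize}
\item[(J)] $Q_0(x)=q_\pm>0$ for $\pm x>0$, and $Q_0(0)>0$. We allow $q_+=q_-$.
\item[(C)] $Q_0(x)=q|x|^\gamma$, $q>0$, $0<\gamma<1/2$. Moreover, $\mu\ne0$ and $\zeta_0$ has a bounded
density.
\item[(A)] $Q_0(x)=q\1(x>0)$, $q>0$. Moreover, $Q=0$ on $(-\infty,0]$.
\end{itemize}
\end{assumption}

This assumption is in force throughout. Put $\gamma:=0$ in cases (J) and (A), and
\begin{align*}
&I:=\R, && m(\mathrm dx):=Q_0(x)^{-2}\dd x, && r:=(1-2\gamma)/(1-\gamma) && \text{in cases (J), (C)},\\
&I:=(0,\infty), && m(\mathrm dx):=x\1(x>0)\dd x, && r:=2 && \text{in case (A)}.
\end{align*}
Then $m(\ell\,\cdot)=\ell^{r(1-\gamma)}m(\cdot)$ for $\ell>0$. Define $H$ by (\ref{H}).

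By \cite[Proposition 7.1, Remark 7.2]{GS}, equation (\ref{eq}) has a unique solution, which is stationary.
It is the limit as $k\to\infty$ of the martingale $M_{t,k}=\E_{[t-k+1,t]}X_t$ given by
\begin{equation}\label{chain}
M_{t,0}=\mu,\qquad M_{t,k+1}=M_{t,k}+b_kQ(M_{t,k})\zeta_{t-k}.
\end{equation}
Write $M_k:=M_{0,k}$ and
$$
\sigma_k^2:=\sum_{j\ge k}b_j^2\sim\frac{k^{2d-1}}{1-2d},\qquad \ell_k:=\sigma_k^{1/(1-\gamma)}.
$$
Note that $\sigma_k^r\asymp k^{H-1}$. We call the threshold {\it accessible} if
$\P(\ell_k\le M_k\le2\ell_k)>0$ for infinitely many $k$. By induction in $k$, this holds if $Q(\mu)\ne0$
and the law of $\zeta_0$ has full support.

Given $M_{t,k}=\ell_ky$, $k\ge1$, the rescaled chain $y_j:=M_{t,j}/\ell_k$, $j\ge k$, satisfies
\begin{equation}\label{resc}
y_k=y,\qquad y_{j+1}=y_j+\beta_jQ_k(y_j)\zeta_{t-j},\qquad
\beta_j:=\frac{b_j}{\sigma_k},\quad Q_k(x):=\frac{Q(\ell_kx)}{\ell_k^{\gamma}}.
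\end{equation}
Here $\sum_{j\ge k}\beta_j^2=1$ and $\beta_j\asymp k^{-1/2}(j/k)^{d-1}$. Let $y_j^0$ solve (\ref{resc})
with $Q_0$ in place of $Q_k$.

\begin{lemma}\label{mom}
For all $p\ge2$, $k\ge1$ and $y\in\R$,
\begin{equation}\label{tail}
\big\|\sup_j|y_j-y|\big\|_p\le C_p(1+|y|)^{1/2},\qquad
\P\big(\sup_j|y_j-y|\ge|y|/2\big)\le C_p(1+|y|)^{-p},
\end{equation}
and the same holds for $y_j^0$. Moreover, $\P(y_j\ne y_j^0\text{ for some }j)\le Ck^{-\eta}(1+|y|)$.
\end{lemma}

\begin{proof}
Since $\gamma<1/2$, we have $|Q_k(x)|\le C(1+|x|)^{1/2}$ uniformly in $k$. By the Burkholder and
Minkowski inequalities, the finite number $a:=\|\max_{j\le K}|y_j-y|\|_p$ satisfies
$a^2\le C_p(1+|y|+a)$. This gives the first bound in (\ref{tail}). The second follows by Markov's
inequality with exponent $2p$. The two chains agree as long as $|y_j^0|<1/(C\ell_k)$, so they differ with
probability at most $C\ell_k(1+|y|)$.
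\end{proof}

Call the starting point $y$ in (\ref{resc}) {\it regular} if $|y|\ge e^{-k^2}$ in case (C). In the
other cases every $y$ is regular. In case (C) we shall use
\begin{equation}\label{neg}
\E|x+s\zeta_0|^{-1/2}\le C(|x|+|s|)^{-1/2}.
\end{equation}
Indeed, the bounded density gives $\E|x+s\zeta_0|^{-3/4}\le C|s|^{-3/4}$, which settles $|x|\le|s|$. For
$|x|>|s|$, combine this with the H\"older and Chebyshev inequalities on the event $|s\zeta_0|>|x|/2$.

\begin{lemma}\label{occ}
In cases {\rm(J)} and {\rm(C)}, for regular $y$ and $0<\rho\le1$,
$$
\sum_{j\ge k}\beta_j^2\,\P(|y_j^0|\le\rho)\le C(1+|y|)(\rho^{1-2\gamma}+k^{-\eta}).
$$
\end{lemma}

\begin{proof}
We may assume $\rho\ge\rho_*:=k^{-1/(2-2\gamma)}$. Let $f(x):=(\rho^2+x^2)^{1/2}$. If $|x|\le\rho$,
then $\beta_jQ_0(x)\le C\rho$, and Taylor's formula gives
$\E f(x+\beta_jQ_0(x)\zeta_0)-f(x)\ge\beta_j^2Q_0(x)^2/(C\rho)$. For other $x$ the left side is
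nonnegative by convexity. As $f$ is $1$-Lipschitz, summation and (\ref{tail}) yield
\begin{equation}\label{tan}
\sum_{j\ge k}\beta_j^2\,\E\big[Q_0(y_j^0)^2\1(|y_j^0|\le\rho)\big]\le C(1+|y|)\rho,\qquad\rho\ge\rho_*.
\end{equation}
This proves case (J).

In case (C), fix $\delta>0$ with $2\gamma(1+\delta)<1$. Applying (\ref{tan}) to dyadic shells, we see that
the region $\rho_*<|y_j^0|\le\rho$ contributes at most $C(1+|y|)\rho^{1-2\gamma}$. By (\ref{tan}) again,
the region $\rho_*^{1+\delta}<|y_j^0|\le\rho_*$ contributes at most
$C(1+|y|)\rho_*^{1-2\gamma(1+\delta)}$.

For the remaining region put $\rho_j:=\beta_j^{1/(1-\gamma)}$ and $e_j:=\E|y_j^0/\rho_j|^{-1/2}$. By
(\ref{neg}) and Jensen's inequality, $e_{j+1}\le Ce_j^\gamma$. Since $\log e_k\le Ck^2$, we get $e_j\le C$
for $j\ge k+\sqrt k$. Hence, for sufficiently small $\delta'>0$,
$$
\P(|y_j^0|\le\rho_*^{1+\delta})\le C(\rho_*^{1+\delta}/\rho_j)^{1/2}\le Ck^{-\eta},
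\qquad k+\sqrt k\le j\le k^{1+\delta'}.
$$
The sum of $\beta_j^2$ over all other $j\ge k$ is at most $Ck^{-\eta}$.
\end{proof}

\section{Threshold processes and their properties}

Let $W$ be a standard Brownian motion and consider
\begin{equation}\label{sde}
\xi^x_v=x+\int_0^vQ_0(\xi^x_u)\dd W(u).
\end{equation}
In case (A), $\xi^x$ is $x+qW$ stopped at zero. In cases (J) and (C) we mean the solution which spends
zero time at $0$. It is strong and pathwise unique, by \cite{Nak} in case (J) and by
\cite[Theorem 1.2]{BBC} in case (C). In case (J) it is the oscillating Brownian motion of \cite{KW}. In
both cases it is the diffusion in natural scale with speed measure $2m$, so it has a positive symmetric
transition density with respect to $m$ \cite[\S4.11]{IM}. Thus $m$ is invariant. In case (A), $m$ is
invariant for the process killed at zero, because the killed heat kernel is symmetric and preserves the
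function $x$.

Put
$$
\chi(x):=\1(\xi_1^x>0)-\P(\xi_1^x>0),\qquad \Lambda(W):=\int\chi(x)\,m(\mathrm dx).
$$
As in (\ref{tail}), $\|\chi(x)\|$ decays faster than any power of $|x|$, so the integral converges in
$L^2$.

Let $B$ be a two-sided Brownian motion, and let $\cB_s$ be generated by its increments before $s$. For
$s<t$ set
$$
N_{t,s}:=\int_{-\infty}^s(t-u)^{d-1}\dd B(u),\qquad
\sigma(t-s)^2:=\E N_{t,s}^2=\frac{(t-s)^{2d-1}}{1-2d}.
$$
The formula
$$
W^{t,s}\Big(1-\frac{\sigma(t-u)^2}{\sigma(t-s)^2}\Big):=\frac{N_{t,s}-N_{t,u}}{\sigma(t-s)},
\qquad-\infty\le u\le s,
$$
defines a standard Brownian motion on $[0,1]$. Let $\Phi_{t,s}(x)$ be the final value of the solution of
(\ref{sde}) driven by $N_{t,s}-N_{t,u}$, as $u$ decreases from $s$ to $-\infty$. By homogeneity of $Q_0$
and $m$,
\begin{equation}\label{V}
V_{t,s}:=\int\big\{\1(\Phi_{t,s}(x)>0)-\P(\Phi_{t,s}(x)>0)\big\}\,m(\mathrm dx)
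=\sigma(t-s)^r\Lambda(W^{t,s}).
\end{equation}
This field is $L^2$-continuous, since $W^{t,s}$ is continuous in probability and has a fixed law.

For $s'<s$ we have $\Phi_{t,s}(x)=\Phi_{t,s'}(\xi)$, where the position $\xi$ at $u=s'$ is independent of
$\cB_{s'}$. The invariance of $m$ therefore gives
\begin{equation}\label{mart}
\E[V_{t,s}|\cB_{s'}]=V_{t,s'},\qquad s'<s<t.
\end{equation}

In cases (J) and (C), two solutions of (\ref{sde}) coincide after they meet. Hence
$\Phi_{t,s}(x)\le\Phi_{t,s}(x')$ a.s.\ for $x\le x'$, and
\begin{equation}\label{theta}
V_{t,s}=\E\bar m(\theta_{t,s})-\bar m(\theta_{t,s}),\qquad
\theta_{t,s}:=\inf\{x\in\mathbb Q:\Phi_{t,s}(x)>0\},\quad \bar m(x):=\int_0^x\mathrm dm.
\end{equation}
(The point $\theta_{t,s}$ is a pathwise form of the Siegmund dual \cite{Sie}.) In case (A), let
$L_{t,s}:=\sup_{u\le s}N_{t,u}$ and $R_{t,s}:=L_{t,s}-N_{t,s}$. Then $\Phi_{t,s}(x)>0$ means
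$x>qR_{t,s}$, and It\^o's formula gives
\begin{equation}\label{VA}
V_{t,s}=\frac{q^2}2\big(\sigma(t-s)^2-R_{t,s}^2\big)=q^2\int_{-\infty}^sR_{t,u}(t-u)^{d-1}\dd B(u).
\end{equation}

\begin{proposition}\label{exist}
Let $H>1/2$ and $Z_\eps(\tau):=\int_0^\tau V_{t,t-\eps}\dd t$. The {\rm threshold process}
$$
Z(\tau):=\lim_{\eps\to0}Z_\eps(\tau),\qquad\tau\ge0,
$$
exists in $L^2$. It is centered, nonzero and $H$-self-similar, and it has stationary increments and a
continuous version.
\end{proposition}

\begin{proof}
Let $\eps\le\eps'\le2\eps$. By (\ref{mart}), the variables $V_{t,t-\eps}-V_{t,t-\eps'}$ are uncorrelated
at distances greater than $\eps$. By (\ref{V}), their norm is at most $C\eps^{H-1}$. So
$\|Z_\eps(\tau)-Z_{\eps'}(\tau)\|\le C\tau^{1/2}\eps^{H-1/2}$, and the limit exists. Self-similarity and
stationarity of increments follow from (\ref{V}) and the corresponding properties of $B$. Continuity
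follows from Kolmogorov's criterion.

Finally, $\E[Z(\tau)|\cB_{-1}]=\int_0^\tau V_{t,-1}\dd t$, so $Z\equiv0$ would force $V_{t,-1}=0$. In case
(A) this contradicts (\ref{VA}). In the other cases it contradicts (\ref{theta}), since
$0<\P(\Phi_{t,s}(x)>0)<1$ for every $x$.
\end{proof}

If $q_+=q_-$ in case (J), then $V_{t,s}=N_{t,s}/q_+$ and $Z$ is a fractional Brownian motion. No other
threshold process is a Hermite process.

\begin{theorem}\label{nonH}
Let $H>1/2$.

\noindent{\rm(i)} In case {\rm(J)} with $q_+\ne q_-$, and in case {\rm(C)},
\begin{equation}\label{Zp}
\|Z(1)\|_p\le Cp^{\frac12-(1-r)(H-\frac12)},\qquad p\ge2,
\end{equation}
and $Z(1)$ does not have the law of any random variable with a finite Wiener chaos expansion.

\noindent{\rm(ii)} In case {\rm(A)},
\begin{equation}\label{ZA}
Z(\tau)=q^2\int_{-\infty}^\tau\Big(\int_{u\vee0}^\tau(t-u)^{d-1}R_{t,u}\dd t\Big)\dd B(u).
\end{equation}
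The chaos expansion of $Z(1)$ with respect to $B$ is infinite, and $Z$ does not have the law of a
multiple of any Hermite process.
\end{theorem}

\begin{proof}
Write $Z=Z(1)$ and $Z_\eps=Z_\eps(1)$, take $\eps\in\{2^{-i}:i\ge0\}$, and let $G$ be standard normal. We
use \cite[Theorem 6.12]{Jan}: if the last nonzero term in the chaos expansion of $\xi$ has order $k\ge1$,
then $-\log\P(|\xi|>x)\asymp x^{2/k}$ as $x\to\infty$. Consequently
\begin{equation}\label{chaos}
\|\xi\|_p\asymp p^{k/2},\qquad p\to\infty.
\end{equation}
For centered $\xi$, let $|\xi|_{\rm sg}$ be the least $a$ such that
$\E e^{\lambda\xi}\le e^{a^2\lambda^2/2}$ for all $\lambda\in\R$. This is a norm, equivalent to
$\sup_{p\ge2}p^{-1/2}\|\xi\|_p$.

\smallskip
(i) {\it Moments.} Let $z(x):=\int_0^x\mathrm du/Q_0(u)$. Away from zero, $z(\xi^x)$ has the increments of
$W$ plus a drift bounded by $C/|z(\xi^x)|$. If $z(\xi^x)$ moves by $\rho$ during $[0,v]$, it crosses an
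interval of length $\rho/4$ at distance at least $\rho/4$ from zero. Hence
$\rho/4\le2\sup_{[0,v]}|W|+Cv/\rho$, and so $\rho\le C(\sqrt v+\sup_{[0,v]}|W|)$, whatever $x$ is.

With the convention $\theta_{t,-\infty}=V_{t,-\infty}=0$, it follows that for $-\infty\le s'<s$
$$
|z(\theta_{t,s})-z(\theta_{t,s'})|\le C\omega_{t,s',s},\qquad
\omega_{t,s',s}:=\sigma(t-s)+\sup_{s'\le u\le s}|N_{t,s}-N_{t,u}|.
$$
The function $\bar m\circ z^{-1}$ is $r$-H\"older on $\R$, and $\E\omega_{t,s',s}^r\le C\sigma(t-s)^r$.
Therefore
\begin{equation}\label{path}
|V_{t,s}-V_{t,s'}|\le C\omega_{t,s',s}^r.
\end{equation}
In particular, $\|Z_\eps\|_p\le Cp^{r/2}\eps^{H-1}$.

Next, $Z_\eps-Z_{2\eps}=\sum_{0\le l<1/\eps}T_l$, where
$T_l:=\int_{l\eps}^{(l+1)\eps}(V_{t,t-\eps}-V_{t,t-2\eps})\dd t$. The variable $T_l$ is
$\cB_{l\eps}$-measurable and centered given $\cB_{(l-2)\eps}$. By (\ref{path}), it is dominated by a
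variable independent of $\cB_{(l-2)\eps}$ whose $L^p$ norms are at most $C\sqrt p\,\eps^H$. Thus
$\E[e^{\lambda T_l}|\cB_{(l-2)\eps}]\le\exp(C\lambda^2\eps^{2H})$. Summing separately over even and odd
$l$, and then over dyadic scales, we obtain
\begin{equation}\label{sg}
|Z-Z_\eps|_{\rm sg}\le C\eps^{H-1/2}.
\end{equation}
So $\|Z\|_p\le C(p^{r/2}\eps^{H-1}+p^{1/2}\eps^{H-1/2})$, and the choice $\eps\asymp p^{r-1}$ gives
(\ref{Zp}). In view of (\ref{chaos}), this settles case (C). In case (J) it remains to show that $Z$ is
not Gaussian.

\smallskip
{\it The jump.} The reflection $(x,B)\mapsto(-x,-B)$ interchanges $q_\pm$ and changes the sign of $Z$, so
assume $q_-<q_+$. The probabilities $p_\pm:=\P(\pm\xi^0_v>0)\in(0,1)$ do not depend on $v>0$. By the
strong Markov property at the first visit to zero,
$$
\P(\xi_1^x>0)=p_+\P(q_-|G|>|x|)\quad(x<0),\qquad \P(\xi_1^x\le0)=p_-\P(q_+|G|>x)\quad(x>0).
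$$
Hence (\ref{theta}) gives $\|\Lambda\|^2\le p_+q_-^{-2}+p_-q_+^{-2}<q_-^{-2}$.

By (\ref{V}), (\ref{mart}) and martingale representation, $V_{t,s}=\int_{-\infty}^sa_t(u)\dd B(u)$, where
$\|a_t(u)\|=\|\Lambda\|(t-u)^{d-1}$ for a.e.\ $u$. The Cauchy--Schwarz inequality gives
$\E V_{t,s}V_{t',s'}\le\|\Lambda\|^2\,\E N_{t,s}N_{t',s'}$. With
$f_\eps(u):=\int_0^1(t-u)^{d-1}\1(t-u>\eps)\dd t\in L^2(\R)$, $\eps\ge0$, we deduce
\begin{equation}\label{varJ}
\|Z\|\le\|\Lambda\|\,\|f_0\|<\|f_0\|/q_-.
\end{equation}

Let $\E^\lambda$ denote expectation when $B$ has drift $\lambda f_\eps(u)\dd u$, $\lambda>0$. Put
$g(t):=\int_{-\infty}^{t-\eps}(t-u)^{d-1}f_\eps(u)\dd u$, so that $\int_0^1g(t)\dd t=\|f_\eps\|^2$. Under
this law, $\Phi_{t,t-\eps}(x)$ is at least $x+\lambda q_-g(t)$ plus a centered variable of variance at most
$q_+^2\sigma(\eps)^2$. Chebyshev's inequality and (\ref{V}) give
$$
\E^\lambda V_{t,t-\eps}\ge m\big((-\lambda q_-g(t),0)\big)-C_\eps=\lambda g(t)/q_--C_\eps.
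$$
By the Cameron--Martin formula and Jensen's inequality, with $\lambda=a/q_-$,
$$
\log\E e^{aZ_\eps}\ge a\E^\lambda Z_\eps-\frac{\lambda^2\|f_\eps\|^2}2
\ge\frac{a^2\|f_\eps\|^2}{2q_-^2}-C_\eps a,\qquad a>0.
$$
Thus $|Z_\eps|_{\rm sg}\ge\|f_\eps\|/q_-$. By (\ref{sg}) and (\ref{varJ}),
$|Z|_{\rm sg}\ge\|f_0\|/q_->\|Z\|$. For a centered Gaussian variable these two norms are equal, so $Z$ is
not Gaussian.

\smallskip
(ii) Here $d>1/4$ and $\|R_{t,u}\|_p\le C\sqrt p\,(t-u)^{d-1/2}$. Formula (\ref{ZA}) follows from
(\ref{VA}) and the stochastic Fubini theorem. We may take $q^2=2$. Then
\begin{equation}\label{condA}
\E[Z|\cB_{-1}]={\rm const}-\int_0^1R_{t,-1}^2\dd t.
\end{equation}
Give $B$ the drift $\lambda$ on $[-2,-1]$. If $Z$ had a finite chaos expansion, the mean of
(\ref{condA}) would be a polynomial in $\lambda$. But $R_{t,-1}$ is nonnegative, nonincreasing in
$\lambda$, and tends to infinity as $\lambda\to-\infty$. The mean is thus bounded on one half-line and
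unbounded on the other, which is impossible for a polynomial.

\smallskip
{\it Tails.} Let $\kappa(\xi):=\limsup_{p\to\infty}\|\xi\|_p/\|G^2\|_p$. Let $\lambda_1$ be the squared
norm of the operator $\mathcal K\varphi(t):=\int_{-\infty}^t(t-u)^{d-1}\varphi(u)\dd u$ from $L^2(\R)$ to
$L^2[0,1]$. We claim that
\begin{equation}\label{kap}
0<\kappa(Z)\le\lambda_1.
\end{equation}
The lower bound follows from (\ref{condA}) and
$\int_0^1R_{t,-1}^2\dd t\ge(-\int_0^1N_{t,-1}\dd t)_+^2$.

For the upper bound, write $Z_\eps=\E F^2-F^2$ with $F:=(\int_0^1R_{t,t-\eps}^2\dd t)^{1/2}$. Adding the
drift $\varphi$ to $B$ changes $R_{t,t-\eps}$ by at most $\mathcal K|\varphi|(t)$, and hence $F$ by at most
$\sqrt{\lambda_1}\|\varphi\|$. Gaussian concentration gives $\P(F>\E F+x)\le e^{-x^2/2\lambda_1}$, whence
$\kappa(Z_\eps)\le\lambda_1$. The Burkholder constant for continuous martingales is $O(\sqrt p)$
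\cite{Dav}, so (\ref{VA}) and (\ref{ZA}) give $\|Z-Z_\eps\|_p\le Cp\,\eps^{2d-1/2}$. Letting $\eps\to0$
proves (\ref{kap}).

By (\ref{chaos}) and (\ref{kap}), the only Hermite process left to exclude is the Rosenblatt process of
index $2d$. In a suitable normalization, its value $\mathcal R$ at time one is given by (\ref{ZA}) with
$N_{t,u}$ in place of $R_{t,u}$. We have $\mathcal R=\sum_i\lambda_i(G_i^2-1)$, where the $\lambda_i$ are
the eigenvalues of $\mathcal K^*\mathcal K$ and the $G_i$ are independent standard normal. Conditioning on
$G_1$ gives $\kappa(\mathcal R)\ge\lambda_1$. If $Z$ had the law of $c\mathcal R$, then (\ref{kap}) would
give $|c|\le1$. It therefore suffices to prove $\|Z\|>\|\mathcal R\|$.

\smallskip
{\it Variances.} For $s<t<t'$, It\^o's formula in the second index gives
$$
\E R_{t,s}R_{t',s}-\E N_{t,s}N_{t',s}
=\E\int_{-\infty}^s\big(R_{t,u}\dd L_{t',u}+R_{t',u}\dd L_{t,u}\big).
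$$
By the It\^o isometry, it is enough to show that the right side is positive. We have
$\mathrm dN_{t,u}=\phi(u)\dd N_{t',u}$, where $\phi(u)=((t'-u)/(t-u))^{1-d}$ is strictly increasing. Choose
$\rho>0$ with $(1-\rho)\int_{s-1}^s\phi>\int_{s-2}^{s-1}\phi$. Consider the path which falls linearly by
$a$ on $[s-2,s-1]$ and then rises linearly by $(1-\rho)a$ on $[s-1,s]$. With positive probability,
$R_{t,s-2}\le1$ and $N_{t',\cdot}-N_{t',s-2}$ stays within distance one of this path. If $a$ is large,
then on this event $R_{t',\cdot}>0$ throughout $[s-1,s]$, while integration by parts shows that
$N_{t,s}>L_{t,s-1}$. So $\int_{s-1}^sR_{t',u}\dd L_{t,u}>0$ on this event, as required.
\end{proof}

\section{A local limit theorem for projections}

We compare the chain with exact solutions of the backward equation, as in the classical proofs of the
central limit theorem. In cases (J) and (C), put $\psi(y):=(\int_0^y\mathrm du/Q_0(u))^2$ and
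$$
h(v,y):=v^{-r/2}e^{-\psi(y)/2v},\qquad \tilde h(v,y):=y\,v^{r/2-2}e^{-\psi(y)/2v}.
$$
In case (A) we use only $h(v,y):=y_+v^{-3/2}e^{-y^2/(2q^2v)}$. Each of these functions $g$ satisfies
\begin{equation}\label{pde}
\partial_vg=\tfrac12Q_0(y)^2\,\partial_y^2g,\qquad y\ne0.
\end{equation}
In cases (J) and (C) this follows from the identities
\begin{equation}\label{psi}
Q_0^2(\psi')^2=4\psi,\qquad Q_0^2\psi''=2r,\qquad Q_0^2\psi'=2(2-r)y.
\end{equation}
We also have
\begin{equation}\label{scal}
h(\sigma_k^2v,\ell_ky)=\sigma_k^{-r}h(v,y),\qquad
\tilde h(\sigma_k^2v,\ell_ky)=\sigma_k^{-2}\tilde h(v,y).
\end{equation}
Let $w(y):=(1+|y|)^{-4}$.

\begin{lemma}\label{block}
Let $g=h$ or $\tilde h$. Uniformly for $v$ in a compact subset of $(0,\infty)$, for $K\ge k\ge1$ and for
regular $y$, the chain {\rm(\ref{resc})} satisfies
\begin{equation}\label{bl}
\big|\E g(v,y_K)-g(v+1-\sigma_K^2/\sigma_k^2,\,y)\big|\le Ck^{-\eta}w(y).
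\end{equation}
In case {\rm(A)}, for $K\ge2k$ and $0<\rho\le1$, also
\begin{equation}\label{small}
\P(0<y_K\le\rho)\le C(\rho^{1/2}+k^{-\eta})w(y).
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{tail}), both left sides are at most $C(1+|y|)^{-9}$. Taking geometric means, it suffices to
bound them by $Ck^{-\eta}(1+|y|)$ and $C(\rho+k^{-\eta})(1+|y|)$, respectively. For these bounds
Lemma \ref{mom} allows us to replace $y_j$ by $y_j^0$.

In case (A), $y_K^0=y+q\sum_{k\le j<K}\beta_j\zeta_{t-j}$ on the event $y_K^0>0$. So the second bound
follows from the Berry--Esseen inequality.

For the first bound, put $v_j:=v+\sum_{j\le i<K}\beta_i^2$. The difference to be estimated is
$\sum_{k\le j<K}\E\Delta_j(y_j^0)$, where
$$
\Delta_j(x):=\E g(v_{j+1},x+u)-g(v_j,x),\qquad u:=\beta_jQ_0(x)\zeta_0.
$$
In cases (J) and (C), $\partial_xg$ is absolutely continuous, $\partial_vg$ and $\partial_v^2g$ are
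bounded, and
$$
|\partial_x^2g|\le C|x|^{-2\gamma},\qquad|\partial_x^3g|\le C|x|^{-1-2\gamma},\qquad x\ne0.
$$
Since $\sup_{a\in\R}\int_0^1|1+sa|^{-2\gamma}\dd s<\infty$, the function $g(v_{j+1},x+u)$ differs from its
quadratic Taylor polynomial in $u$ by at most $Cu^2|x|^{-2\gamma}\min(1,|u/x|)$. Together with
(\ref{pde}), and the direct bound $|\Delta_j(0)|\le C\beta_j^2$, this gives
$$
|\Delta_j(x)|\le C\beta_j^2\big(k^{-1/4}+\1(|x|\le k^{-1/4})\big).
$$
Now apply Lemma \ref{occ}.

In case (A), $\Delta_j(x)=0$ for $x\le0$. For $x>0$, compare $h$ with its odd extension, which is a smooth
solution of the heat equation. We get $|\Delta_j(x)|\le C\beta_j^3+C\E[|u|\1(x+u\le0)]$. The chain leaves
$(0,\infty)$ at most once, so the total error is at most
$$
Ck^{-1/2}+C\,\E\sup_{j\ge k}\beta_j|\zeta_{t-j}|
\le Ck^{-1/2}+C\Big(\sum_{j\ge k}\beta_j^4\Big)^{1/4}\le Ck^{-1/4}.
$$
This proves the lemma.
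\end{proof}

Let $\pi_k$ be the restriction to $I$ of the law of $M_k$, and let
$\nu_k(\cdot):=\sigma_k^{-r}\pi_k(\ell_k\,\cdot)$.

\begin{theorem}\label{llt}
We have $\sup_{k\ge1}\int w\dd\nu_k<\infty$, and $\nu_k\to c_Xm$ vaguely on $\R$ for some
$c_X\in[0,\infty)$. If the threshold is accessible, then $c_X>0$.
\end{theorem}

\begin{proof}
We start the chain at a large time $k_0$ from an arbitrary law, and keep the notation $\pi_k,\nu_k$. In
case (C) we require $\E|M_{k_0}|^{-1/2}\le C_0^{k_0}$. By (\ref{neg}), $C_0$ can be fixed so that this holds
for the original chain and for every law carried by $[\ell_{k_0},2\ell_{k_0}]$. Then, by (\ref{neg}) again,
$M_k/\ell_k$ fails to be regular with probability at most $C^ke^{-k^2/2}$ for all $k\ge k_0$. The constants
below depend neither on $k_0$ nor on the initial law.

Put $k_i:=2^ik_0$ and
$$
\hat\nu_k:=\sigma_{k_0}^r\nu_k,\quad A_k:=\int w\dd\hat\nu_k,\quad \bar A_i:=\max_{l\le i}A_{k_l},\quad
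\Gamma_k(v):=\sigma_{k_0}^r\int h(v,x)\,\pi_k(\mathrm dx).
$$
Note that $A_{k_0}\le1$. By the Markov property, (\ref{scal}) and (\ref{bl}),
\begin{equation}\label{step}
|\Gamma_K(v)-\Gamma_k(v+\sigma_k^2-\sigma_K^2)|\le Ck^{-\eta}(1+A_k),\qquad K\ge k\ge k_0,
\end{equation}
as long as $v/\sigma_k^2$ stays in a compact subset of $(0,\infty)$.

\smallskip
{\it Step 1: boundedness.} Let $l\le i$. Start from $\Gamma_{k_i}(\sigma_{k_l}^2)$ and apply (\ref{step})
first from $k_i$ to $k_l$, then successively to $k_{l-1},\dots,k_0$. The variance argument reached at $k_j$,
$j\le l$, lies in $[\sigma_{k_j}^2,2\sigma_{k_j}^2]$. Since $h(v,\cdot)\le Cv^{-r/2}$, we obtain
$\Gamma_{k_i}(\sigma_{k_l}^2)\le C(1+k_0^{-\eta}\bar A_i)$. As $h(1,\cdot)$ is positive on $I$, this implies
\begin{equation}\label{shell}
(\sigma_{k_0}/\sigma_{k_l})^r\,\pi_{k_i}\{\rho\ell_{k_l}\le|x|\le\ell_{k_l}\}
\le C_\rho(1+k_0^{-\eta}\bar A_i),\qquad0<\rho<1.
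\end{equation}
In cases (J) and (C) the value $\rho=0$ is allowed too.

For $i\ge1$, split
$A_{k_i}=(\sigma_{k_0}/\sigma_{k_i})^r\int w(x/\ell_{k_i})\,\pi_{k_i}(\mathrm dx)$ according to $|x|$.
Recall that $\sigma_k^r=\ell_k^{r(1-\gamma)}$, where $r(1-\gamma)\le2$. The region $|x|>\ell_{k_0}$
contributes at most $1$. By (\ref{shell}), the region $\ell_{k_{l+1}}<|x|\le\ell_{k_l}$, $l<i$, contributes
at most $C(\ell_{k_i}/\ell_{k_l})^2(1+k_0^{-\eta}\bar A_i)$, and these terms decay geometrically in $i-l$.
The region $\rho\ell_{k_i}\le|x|\le\ell_{k_i}$ is covered by (\ref{shell}) with $l=i$. In case (A) there
remains $0<x<\rho\ell_{k_i}$, to which we apply (\ref{small}) with $k=k_{i-1}$. Altogether,
$$
\bar A_i\le C_\rho(1+k_0^{-\eta}\bar A_i)+C(\rho^{1/2}+k_0^{-\eta})\bar A_i .
$$
Choose $\rho$ small, and then $k_0$ large. Since $\bar A_i$ is finite, we get $\bar A_i\le C$. By
(\ref{tail}), $A_k\le CA_{k_i}$ for $k_i\le k\le k_{i+1}$. Hence $\sup_kA_k\le C$.

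\smallskip
{\it Step 2: transforms.} Fix $\lambda>0$. We have
$\int h(\lambda,\cdot)\dd\hat\nu_k=\Gamma_k(\lambda\sigma_k^2)$. Iterating (\ref{step}) through the points
$k_j\le k$ gives
$$
\big|\Gamma_k(\lambda\sigma_k^2)-\Gamma_{k_l}\big(\sigma_{k_l}^2+(\lambda-1)\sigma_k^2\big)\big|
\le C_\lambda k_l^{-\eta},\qquad k\ge k_l.
$$
For $\lambda=1$ this shows that $\Gamma_k(\sigma_k^2)$ has a limit $c_*$. Letting $k\to\infty$ and then
$l\to\infty$, we find for every $\lambda$
\begin{equation}\label{even}
\int h(\lambda,\cdot)\dd\hat\nu_k\to c_*,\qquad |c_*-\Gamma_{k_0}(\sigma_{k_0}^2)|\le Ck_0^{-\eta}.
\end{equation}
In cases (J) and (C) the same iteration applies to $\tilde h$, whose scaling exponent in (\ref{scal}) is
$2>r$. It gives
\begin{equation}\label{odd}
\Big|\int\tilde h(\lambda,\cdot)\dd\hat\nu_k\Big|\le C_\lambda\Big(\frac{\sigma_k}{\sigma_{k_0}}\Big)^{2-r}
+C_\lambda\sum_{l:\,k_l\le k}k_l^{-\eta}\Big(\frac{\sigma_k}{\sigma_{k_l}}\Big)^{2-r}\to0.
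\end{equation}

\smallskip
{\it Step 3: identification.} By Step 1, the $\hat\nu_k$ are vaguely relatively compact, and
(\ref{even}), (\ref{odd}) pass to any limit point $\nu$. By scaling, $\int h(\lambda,\cdot)\dd m$ is a
positive constant. In cases (J) and (C), the last identity in (\ref{psi}) gives
$\int\tilde h(\lambda,\cdot)\dd m=0$. So, with $c:=c_*/\int h(1,\cdot)\dd m$, the measure $\nu-cm$
annihilates all our test functions.

In cases (J) and (C), uniqueness of Laplace transforms shows that the images under $\psi$ of $\nu-cm$ and
of $y\,(\nu-cm)(\mathrm dy)$ vanish. In particular, $\nu\{0\}=0$. Let $n_\pm$ be the images of the
restrictions of $\nu-cm$ to the two open half-lines, and let $x_-(s)<0<x_+(s)$ solve $\psi(x)=s$. Then
$n_++n_-=0$ and $x_+n_++x_-n_-=0$. Hence $n_\pm=0$ and $\nu=cm$.

In case (A), uniqueness of Laplace transforms gives $\nu=cm$ on $(0,\infty)$, and (\ref{small}) together
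with Step 1 gives $\nu\{0\}=0$. Taking the original law of $M_{k_0}$ as initial law proves the first two
assertions.

\smallskip
{\it Step 4: positivity.} If the threshold is accessible, choose a large $k_0$ such that the event
$\{\ell_{k_0}\le M_{k_0}\le2\ell_{k_0}\}$ has positive probability, and condition on this event. Then
$\Gamma_{k_0}(\sigma_{k_0}^2)\ge\min_{[1,2]}h(1,\cdot)$, so $c_*>0$ by (\ref{even}). The original measures
$\pi_k$ dominate a fixed positive multiple of the conditioned ones. Hence $c_X>0$.
\end{proof}

\section{Long memory}

\begin{theorem}\label{main}
Let $\{X_t\}$ solve {\rm(\ref{eq})} under Assumption {\rm\ref{ass}}, and let $S_n$ be as in
{\rm(\ref{Sn})}.

\noindent{\rm(i)} If $H>1/2$, then
$$
n^{-H}S_n(\tau)\longrightarrow_{D[0,1]}c_XZ(\tau),\qquad n^{-2H}\E S_n(1)^2\to c_X^2\,\E Z(1)^2,
$$
where $Z$ is the threshold process of Proposition {\rm\ref{exist}} and $c_X$ is the constant of Theorem
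{\rm\ref{llt}}. In particular, if the threshold is accessible, the covariances of $\{Y_t\}$ are not
summable.

\noindent{\rm(ii)} If $H<1/2$, then the covariances of $\{Y_t\}$ are absolutely summable and
$n^{-1/2}S_n(\tau)\longrightarrow_{D[0,1]}c_YB(\tau)$, where $c_Y^2=\sum_{t\in\Z}\E Y_0Y_t\ge0$.
\end{theorem}

\begin{proof}
{\it Step 1: the remote past.} Let $U_{t,k}:=\E[Y_t|\cF_{t-k}]$, so that $U_{t,0}=Y_t$. For the chain
(\ref{resc}), put $\chi_{t,k}(y):=\1(y_\infty>0)-\P(y_\infty>0)$. Since $M_{t,k}$ is independent of
$\cF_{t-k}$,
\begin{equation}\label{U}
U_{t,k}=\sigma_k^r\int\chi_{t,k}(y)\,\nu_k(\mathrm dy),\qquad k\ge1.
\end{equation}
By (\ref{tail}) and Theorem \ref{llt},
\begin{equation}\label{Ub}
\|\chi_{t,k}(y)\|\le C(1+|y|)^{-5},\qquad\|U_{t,k}\|\le Ck^{H-1}.
\end{equation}
If $H<1/2$, orthogonality and the Cauchy--Schwarz inequality give
$$
\sum_{k\ge1}\|U_{0,k}-U_{0,k+1}\|\le\sum_{i\ge0}2^{i/2}\|U_{0,2^i}\|<\infty.
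$$
This is Hannan's condition. For a centered causal Bernoulli shift it implies summability of the covariances
and the invariance principle \cite{DMV}. This proves (ii).

Now let $H>1/2$. For $j<j'$, the variables $U_{t,j}-U_{t,j'}$, $t\in\Z$, are uncorrelated at distances at
least $j'-j$. Splitting $Y_t-U_{t,k}$ at the lags $0,1,2,4,\dots$ and using (\ref{Ub}), we get
\begin{equation}\label{trunc}
\Big\|\sum_{t=1}^n(Y_t-U_{t,k})\Big\|\le Cn^{1/2}k^{H-1/2}.
\end{equation}
With $k=n$, (\ref{Ub}) and (\ref{trunc}) give $\E S_n(1)^2\le Cn^{2H}$. Since $2H>1$ and $\{Y_t\}$ is
stationary, $n^{-H}S_n$ is tight in $D[0,1]$.

\smallskip
{\it Step 2: the flow.} By the theorems of Donsker and Skorokhod, we may realize $B$ and, for each $n$, a
copy of the innovations on one probability space, so that
$n^{-1/2}\sum_{nu<j\le nu'}\zeta_j\to B(u')-B(u)$ a.s., locally uniformly. Fix $t\in(0,1]$ and $\eps>0$.
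Consider (\ref{resc}) at time $\lceil nt\rceil$ with $k=\lceil n\eps\rceil$, started from
$x_n\to x\in I\setminus\{0\}$.

Let $W_n$ and $\xi_n$ be the polygonal processes on $[0,1]$ with values
$\sum_{k\le i<j}\beta_i\zeta_{\lceil nt\rceil-i}$ and $y_j^0$ at the points $\sum_{k\le i<j}\beta_i^2$.
Then $W_n\to W:=W^{t,t-\eps}$ uniformly in probability. Indeed, Doob's inequality allows us to replace
$b_i$ by $i^{d-1}$ and to discard the lags $i>an$ with $a$ large. Summation by parts handles the rest.

Let $\chi$ be built from this $W$, as in Sec.~3. We claim that
\begin{equation}\label{chi}
\chi_{\lceil nt\rceil,k}(x_n)\to\chi(x)\quad\text{in }L^2.
\end{equation}
By Lemma \ref{mom}, it suffices to show that $\1(\xi_n(1)>0)\to\1(\xi_1^x>0)$ in probability. In case
(A), $\xi_n(1)>0$ means $x_n+q\min W_n>0$, and the claim follows because $\min W$ has no atoms.

In cases (J) and (C), Burkholder's inequality and (\ref{tail}) give
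$\E|\xi_n(v)-\xi_n(v')|^4\le C|v-v'|^2$. So $(\xi_n,W_n)$ is tight, and any limit point $(\xi,W')$ is a
continuous martingale. By Lemma \ref{occ} and Fatou's lemma, $\xi$ spends zero time at $0$, the only
possible discontinuity of $Q_0$. The predictable brackets therefore converge, and uniform integrability
gives
$$
\langle\xi\rangle_v=\int_0^vQ_0(\xi_u)^2\dd u,\qquad
\langle\xi,W'\rangle_v=\int_0^vQ_0(\xi_u)\dd u,\qquad\langle W'\rangle_v=v.
$$
Thus $(\xi,W')$ solves (\ref{sde}). By pathwise uniqueness, $(\xi_n,W_n)$ tends in law to $(\xi^x,W)$, and
hence so does $(\xi_n,W)$. Since $\xi^x$ is a measurable function of $W$, it follows that $\xi_n\to\xi^x$
in probability. As $\P(\xi_1^x=0)=0$, this proves (\ref{chi}).

\smallskip
{\it Step 3: conclusion.} Relation (\ref{chi}) holds for every sequence $x_n\to x$. Hence $\chi$ is
$L^2$-continuous on $I\setminus\{0\}$, and the convergence is uniform on compact subsets of this set. In
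(\ref{U}), large $|y|$ are negligible by (\ref{Ub}) and Theorem \ref{llt}. Small $|y|$ are negligible
because $\nu_k\to c_Xm$ and $m\{0\}=0$. Since $n^{1-H}\sigma_k^r\to\sigma(\eps)^r$, we conclude that
$$
n^{1-H}U_{\lceil nt\rceil,\lceil n\eps\rceil}\to c_X\,\sigma(\eps)^r\Lambda(W^{t,t-\eps})
=c_XV_{t,t-\eps}\quad\text{in }L^2.
$$
By (\ref{Ub}) and dominated convergence,
$n^{-H}\sum_{t=1}^{[n\tau]}U_{t,\lceil n\eps\rceil}\to c_XZ_\eps(\tau)$ in $L^2$. Now (\ref{trunc}) and
Proposition \ref{exist} give, on letting $\eps\to0$, that $n^{-H}S_n(\tau)\to c_XZ(\tau)$ in $L^2$ for
every $\tau$. This yields convergence of the variances and of the finite-dimensional distributions, and
proves (i).
\end{proof}

\section{Examples}

\noindent{\it 1. Step kernels.} Let $Q>0$ be a step function with finitely many steps, and let $0<d<1/2$.
The innovations may have any standardized law with all moments, for instance $\zeta_0=\pm1$. After a
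translation, every level $x$ is a threshold of type (J), with $q_\pm=Q(x\pm)$.

This threshold is accessible. To see this, restrict each innovation to a fixed compact set of positive or
of negative values, of positive probability, so that $M_k$ always moves towards $x+3\ell_k/2$. Since
$\sum b_k=\infty$, the chain crosses this target again and again, with overshoot $O(b_k)=o(\ell_k)$.

Hence, for every $x\in\R$,
$$
n^{-d-1/2}\sum_{t=1}^{[n\tau]}\big\{\1(X_t\le x)-\P(X_t\le x)\big\}
$$
has a nonzero limit. It is a fractional Brownian motion if $Q(x+)=Q(x-)$, and is non-Gaussian otherwise.
So the reduction of the empirical process to a single random process, proved in \cite{DT,HH96} for
Gaussian subordinated and linear sequences, fails for every such equation with a jump.

\medskip
\noindent{\it 2. Stopped moving averages.} Let $Q(x)=\1(x>0)$ or $Q(x)=\1(0<x<2)$, the two kernels
simulated in finite order in \cite[Fig.~1]{GS}. Let $Q(\mu)=1$ and let $\zeta_0$ be Gaussian. Then $X_t$ is
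the series (\ref{lin}), summed from the present backwards and stopped when it leaves the set $\{Q=1\}$.
This is case (A). For $d<1/4$, the sums $S_n$ obey the usual invariance principle. For $1/4<d<1/2$, the
process $n^{-2d}S_n$ tends to a positive multiple of (\ref{ZA}). The critical value $d=1/4$ and the
normalization are those of the Rosenblatt process, but the limit is different.

\medskip
\noindent{\it 3. Long memory from summable coefficients.} Fix any $a>1$ and any $H\in(1/2,1)$. Put
$$
r:=\frac{2(1-H)}{2a-1}\in(0,1),\qquad\gamma:=\frac{1-r}{2-r}\in(0,1/2),
$$
and consider, with Gaussian innovations,
$$
X_t=1+\sum_{j\ge0}(j+1)^{-a}\,\big|\E_{[t-j+1,t]}X_t\big|^\gamma\,\zeta_{t-j}.
$$
This is case (C) with $d=1-a<0$, and the threshold is accessible. For Lipschitz $F$,
$$
\big\|\E[F(X_t)|\cF_{t-k}]-\E F(X_t)\big\|\le C\|X_t-M_{t,k}\|\le Ck^{1/2-a}.
$$
As in Step 1 of the proof of Theorem \ref{main}, $\{F(X_t)\}$ has summable covariances and obeys the usual
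invariance principle. By the same bound, its covariances are $O(t^{1/2-a})$, where $a$ is as large as we
please. Nevertheless, by Theorem \ref{main}, the number of positive values among $X_1,\dots,X_n$ has
variance asymptotic to a positive multiple of $n^{2H}$. By (\ref{Zp}), its limit law has tails lighter than
any Gaussian.

\end{document}
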